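# A SHORT PROOF OF BALAJ'S INCLUSION THEOREM FOR VARIATIONAL RELATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaj derived existence criteria for three variational relation problems from a theorem which, under closedness, compactness and KKM conditions on set-valued mappings $T,S:X\multimap Y$, yields a point $\bar x$ with $T(\bar x)\subseteq S(\bar x)$. We observe that his conditions force one fiber of $S$ to be compact. This removes the auxiliary mapping on which his proof is built, shows that the fibers of $T$ need not be open, and gives the stronger conclusion $S(\bar x)=Y$. We also recover the three existence theorems that he deduced from this result. In the last two, one connectedness argument replaces Ha's fixed point theorem and Sion's minimax theorem.

*2020 Mathematics Subject Classification:* 49J53, 54H25.

*Key words and phrases:* Variational relation problem, Set-valued inclusion, Generalized KKM mapping, Connectedness.

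## 1. Introduction

Many equilibrium problems and variational inequalities can be expressed through a single relation between their variables, as proposed by Luc [1]. Let $X$ be a convex set in a topological vector space, let $T:X\multimap Y$ and $P:X\multimap Z$ be set-valued mappings, and let $R$ be a relation on $X\times Y\times Z$. Balaj [2] considered the following problems.

**(VRP 1$_a$)** Find $\bar x\in X$ satisfying: $\forall y\in T(\bar x)\ \ \forall z\in P(\bar x)$, $R(\bar x,y,z)$.

**(VRP 1$_b$)** Find $\bar x\in X$ satisfying: $\forall y\in T(\bar x)\ \ \exists z\in P(\bar x)$, $R(\bar x,y,z)$.

**(VRP 2)** Find $\bar x\in X$ and $\bar z\in P(\bar x)$ satisfying: $\forall y\in T(\bar x)$, $R(\bar x,y,\bar z)$.

His main result is the inclusion theorem [2, Theorem 3.1], of which [2, Theorem 3.2] is an equivalent form. Its proof, the only one known to us, starts from the set $E=\{x\in X:T(x)\cap S(x)\neq\emptyset\}$ and the auxiliary mapping

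$$Q(y)=\big(X\setminus T^-(y)\big)\cup\big(E\cap S^-(y)\big).$$

It shows by a case analysis that $Q$ inherits the generalized KKM property from $S^-$, applies an intersection lemma to $Q$, and converts a common point of the sets $Q(y)$ into a solution.

We show that this construction is unnecessary. The fiber $S^-(y)$ is always contained in $(X\setminus T^-(y))\cup E$, and by hypothesis this union is compact for some $y$. The classical KKM argument therefore applies to the fibers of $S$ themselves. This observation, with the stronger statements it yields, is the contribution of the present note.

The other ingredients are known. Pulling a KKM family back to a simplex goes back to Fan [3]; for generalized KKM mappings see Chang and Zhang [4] and [2, Lemma 2.1]. For (VRP 2) we use the connectedness method of minimax theory, which originates with Wu [5] and was developed by Joó [6], Komiya [7] and Kindler [8], among others (see [9] for a synthesis). We write out both arguments in full. Beyond elementary topology we assume only Brouwer's fixed point theorem, which is itself a consequence of the inclusion theorem.

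Section 2 fixes the terminology. Section 3 proves the inclusion theorem and applies it to (VRP 1$_a$) and (VRP 1$_b$). Section 4 gives a common proof of Theorems 4.1 and 4.2 of [2]. Theorem 4.3 of [2] does not depend on the inclusion theorem and is not considered here.

## 2. Preliminaries

As in [2], topological spaces are Hausdorff. The *fibers* of $T:X\multimap Y$ are the sets $T^-(y)=\{x\in X:y\in T(x)\}$. A mapping $P:X\multimap Z$ is *upper semicontinuous* if $\{x\in X:P(x)\subseteq V\}$ is open for each open $V\subseteq Z$.

A relation $R$ is *closed* if the triples satisfying it form a closed subset of $X\times Y\times Z$. It is *closed*, or *convex*, *in certain variables* if, whenever the other variables are fixed, the set on which it holds is closed, or convex. We write $R^c$ for the negation of $R$.

**Definition 2.1** (cf. [4]). Let $X$ be a convex set and $Y$ a nonempty set. We call $G:Y\multimap X$ a *generalized KKM mapping* if to any distinct $y_0,\dots,y_n\in Y$ one can assign $x_0,\dots,x_n\in X$, not necessarily distinct, with

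$$\operatorname{co}\{x_i:i\in I\}\subseteq\bigcup_{i\in I}G(y_i)\qquad\text{for all nonempty } I\subseteq\{0,\dots,n\}.$$

Let $\Delta_n\subseteq\mathbf R^{n+1}$ be the standard simplex, with vertices $e_0,\dots,e_n$. We need the classical KKM principle, which is also the starting point of [2]. For completeness we recall its usual derivation from Brouwer's theorem, that every continuous self-map of $\Delta_n$ has a fixed point.

**Lemma 2.1** ([10]). *Let $F_0,\dots,F_n$ be closed subsets of $\Delta_n$. If each $\lambda\in\Delta_n$ belongs to some $F_i$ with $\lambda_i>0$, then $\bigcap_{i=0}^nF_i\ne\emptyset$.*

*Proof.* Each $F_i$ contains $e_i$, so $d_i=\operatorname{dist}(\cdot,F_i)$ is a continuous real function. If the intersection were empty, $(d_0,\dots,d_n)/\sum_jd_j$ would be a continuous self-map of $\Delta_n$. At a fixed point $\lambda$, the inequality $\lambda_i>0$ would imply $\lambda\notin F_i$, contrary to the hypothesis. ■

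## 3. Solutions of Problems (VRP 1$_a$) and (VRP 1$_b$)

The next statement contains [2, Theorem 3.1]. There it is assumed in addition that $T$ has open fibers and that $T$ and $S$ have nonempty values, and the set $E$ is written in the equivalent form $\{x\in X:x\in(S^-T)(x)\}$.

**Theorem 3.1.** *Let $X$ be a convex subset of a topological vector space, $Y$ a nonempty set, and $T,S:X\multimap Y$. Suppose that:*

(i) *$X\setminus T^-(y^*)$ is compact for some $y^*\in Y$;*

(ii) *the fibers of $S$ are closed in $X$;*

(iii) *$E=\{x\in X:T(x)\cap S(x)\ne\emptyset\}$ is compact;*

(iv) *$S^-$ is a generalized KKM mapping.*

*Then $S(\bar x)=Y$ for some $\bar x\in X$. In particular, $T(\bar x)\subseteq S(\bar x)$.*

*Proof.* If $y^*\in S(x)$, then either $y^*\notin T(x)$ or $x\in E$. Thus

$$S^-(y^*)\subseteq\big(X\setminus T^-(y^*)\big)\cup E,\tag{1}$$

and the closed set $S^-(y^*)$ is compact. To find a point in all the fibers of $S$, it therefore suffices to find one in any finitely many of them.

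Given distinct $y_0,\dots,y_n\in Y$, take $x_0,\dots,x_n$ as provided by (iv). The closed sets

$$F_i=\Big\{\lambda\in\Delta_n:\sum_{j=0}^n\lambda_jx_j\in S^-(y_i)\Big\}$$

satisfy the hypothesis of Lemma 2.1, by Definition 2.1 with $I=\{i:\lambda_i>0\}$. Hence they have a common point $\lambda$, and $\sum_j\lambda_jx_j\in\bigcap_{i=0}^nS^-(y_i)$. ■

**Remark 3.1.** Theorem 3.1, already in the form stated in [2], implies Lemma 2.1: take $X=\Delta_n$, $Y=\{0,\dots,n\}$, $T(x)=Y$ and $S^-(i)=F_i$. By [10] it then implies Brouwer's theorem. So the topological input of our proof is no stronger than the result requires.

Neither of the two compactness assumptions used in (1) can be omitted.

**Example 1.** Let $X=Y=\mathbf R$ and $S(x)=(-\infty,x]$. Then (ii) holds, and so does (iv), with every $x_i$ equal to $\max_jy_j$. For $T(x)=\mathbf R$, only (iii) fails. For $T(x)=(x,\infty)$ we have $E=\emptyset$, and only (i) fails. In both cases $T$ has open fibers, yet no $x$ satisfies $T(x)\subseteq S(x)$.

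From now on, $X$ is a nonempty convex subset of a topological vector space, $Y$ and $Z$ are nonempty sets, and $T$, $P$, $R$ are as in the Introduction. Put

$$S_a(x)=\{y\in Y:R(x,y,z)\text{ holds for all }z\in P(x)\},$$

$$S_b(x)=\{y\in Y:R(x,y,z)\text{ holds for some }z\in P(x)\}.$$

In the terminology of [2, Definition 3.1], $R$ is generalized KKM with respect to $(\alpha_1,P)$, respectively $(\alpha_2,P)$, exactly when $S_a^-$, respectively $S_b^-$, is a generalized KKM mapping. The following result thus contains [2, Theorem 3.2].

**Theorem 3.2.** *Fix $\sigma\in\{a,b\}$ and suppose that:*

(i) *$X\setminus T^-(y^*)$ is compact for some $y^*\in Y$;*

(ii) *the fibers of $S_\sigma$ are closed in $X$;*

(iii) *$\{x\in X:T(x)\cap S_\sigma(x)\ne\emptyset\}$ is compact;*

(iv) *$S_\sigma^-$ is a generalized KKM mapping.*

*Then (VRP 1$_\sigma$) has a solution, even with $T(\bar x)$ replaced by $Y$.*

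*Proof.* Apply Theorem 3.1 with $S=S_\sigma$. ■

## 4. Solutions of Problem (VRP 2)

The two alternatives in condition (iii) below correspond to Theorems 4.1 and 4.2 of [2]. Those theorems also require $T$ to have convex values and open fibers, and their conclusion covers only $y\in T(\bar x)$.

**Theorem 4.1.** *Let $X$, $Y$, $Z$ be nonempty convex subsets of topological vector spaces. Suppose that:*

(i) *$X\setminus T^-(y^*)$ is compact for some $y^*\in Y$;*

(ii) *$P$ is upper semicontinuous and its values are nonempty, compact and convex;*

(iii) *either* (a) *$R$ is closed, or* (b) *$R$ is closed in $(x,z)$ and $R^c$ is closed in $y$;*

(iv) *$R$ is convex in $z$ and $R^c$ is convex in $y$;*

(v) *$\{x\in X:T(x)\cap S_b(x)\neq\emptyset\}$ is compact;*

(vi) *$S_b^-$ is a generalized KKM mapping.*

*Then there are $\bar x\in X$ and $\bar z\in P(\bar x)$ such that $R(\bar x,y,\bar z)$ holds for every $y\in Y$. In particular, (VRP 2) has a solution.*

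*Proof.* Under either alternative in (iii), $R$ is closed in $(x,z)$. If $x\notin S_b^-(y)$, then $\{x\}\times P(x)$ lies in the open set $\{(x',z):R^c(x',y,z)\}$. Since $P(x)$ is compact, this open set contains a product $U\times V$ of open sets with $x\in U$ and $P(x)\subseteq V$. Then $\{x'\in U:P(x')\subseteq V\}$ is a neighborhood of $x$ disjoint from $S_b^-(y)$. Hence $S_b$ has closed fibers, and Theorem 3.1 gives $\bar x$ with $S_b(\bar x)=Y$. The sets

$$F(y)=\{z\in P(\bar x):R(\bar x,y,z)\text{ holds}\},\qquad y\in Y,$$

are therefore nonempty, compact and convex. We must show that they have a common point.

Suppose they do not. By compactness, $F(y_0)\cap\dots\cap F(y_n)=\emptyset$ for some $y_0,\dots,y_n\in Y$. Choose such points with $n$ least, so that $n\ge1$. For $t\in[0,1]$ put

$$y(t)=(1-t)y_0+ty_1,\qquad C_t=F(y(t))\cap F(y_2)\cap\dots\cap F(y_n),$$

where $C_t=F(y(t))$ if $n=1$. Each $C_t$ is compact and convex, and it is nonempty by the minimality of $n$. We have $C_0\cap C_1=\emptyset$, and the convexity of $R^c$ in $y$ gives $C_t\subseteq C_0\cup C_1$. Being connected, $C_t$ meets exactly one of $C_0$ and $C_1$. So the sets

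$$J_k=\{t\in[0,1]:C_t\cap C_k\ne\emptyset\}=\bigcup_{z\in C_k}\{t\in[0,1]:R(\bar x,y(t),z)\text{ holds}\},\qquad k=0,1,$$

partition $[0,1]$, with $0\in J_0$ and $1\in J_1$.

In case (a) both sets are closed, since $J_k$ is the projection of the compact set $\{(t,z)\in[0,1]\times C_k:R(\bar x,y(t),z)\text{ holds}\}$. In case (b) both are open in $[0,1]$, being unions of open sets. Either way the connectedness of $[0,1]$ is contradicted. ■

## References

1. D. T. Luc, An abstract problem in variational analysis, *J. Optim. Theory Appl.*, **138** (2008), 65–76.

2. M. Balaj, Three types of variational relation problems, *Taiwanese J. Math.*, **17** (2013), 47–61.

3. K. Fan, A generalization of Tychonoff's fixed point theorem, *Math. Ann.*, **142** (1961), 305–310.

4. S. S. Chang and Y. Zhang, Generalized KKM theorem and variational inequalities, *J. Math. Anal. Appl.*, **159** (1991), 208–223.

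5. W.-T. Wu, A remark on the fundamental theorem in the theory of games, *Sci. Record (N.S.)*, **3** (1959), 229–233.

6. I. Joó, A simple proof for von Neumann's minimax theorem, *Acta Sci. Math. (Szeged)*, **42** (1980), 91–94.

7. H. Komiya, Elementary proof for Sion's minimax theorem, *Kodai Math. J.*, **11** (1988), 5–7.

8. J. Kindler, Topological intersection theorems, *Proc. Amer. Math. Soc.*, **117** (1993), 1003–1011.

9. C. D. Horvath, On the existence of constant selections, *Topology Appl.*, **104** (2000), 119–139.

10. B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fund. Math.*, **14** (1929), 132–137.
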